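# Convexity and Master Pages Characterize PageRank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which ranking rules can be optimized in the way PageRank can. When the outlinks of each page are chosen in a polytope, the attainable PageRank vectors form a convex set, every local maximum of a linear utility is global, and the optimal outlinks of all pages are governed by a single vector, which designates a "master" page. We show that each of these properties characterizes PageRank. Consider a continuous rule on at least five pages which treats the pages symmetrically and reacts to every change in the outlinks of one page. If it has one of the three properties, then it is an affine rescaling of PageRank, or of its limiting case, the weighted in-degree. A similar result holds for unweighted graphs. Both rest on a converse of the policy improvement theorem: if page by page optimization of a nondegenerate vector valued map always leads to a global optimum, then this map is the mean reward of a Markov decision process with one state per page.

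## 1 Introduction

The PageRank of Brin and Page [1] scores a web page by the proportion of time that a random surfer spends on it. A webmaster influences these scores through her hyperlinks, and so she faces an optimization problem. This problem looks difficult, since the scores depend nonlinearly on the links and the number of link strategies is exponential.

Several works have shown that it is in fact well behaved. Avrachenkov and Litvak [2] treated a single controlled page, and de Kerchove, Ninove and Van Dooren [3] described optimal web sites. In [4], Csáji, Jungers and Blondel maximized the PageRank of one page in polynomial time. In [5], Fercoq, Akian, Bouhtou and Gaubert reduced the problem with a general linear utility to ergodic control. When the constraints bear separately on each page, their results imply three structural properties:

- the attainable score vectors form a convex set [5, Prop. 2];
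- local maxima are global [5, Thm. 6];
- at an optimum, the outlinks of all pages maximize the same linear form, which explains the appearance of a master page [5, Prop. 10 and Thm. 5].

For the HITS and HOTS rankings, Fercoq [6] developed instead methods of local optimization.

The proofs of these properties use the random surfer, but their statements make sense for any ranking. Here, we ask which other rankings have them. We show that, among symmetric and nondegenerate rules, there is essentially none (our main result, Theorem 4, and Theorem 5 for unweighted graphs). We assume no formula, fixed point equation or monotonicity. The Markov chain and its damping factor are produced by the proof.

PageRank has been characterized before by quite different means. Palacios-Huerta and Volij [7], and Altman and Tennenholtz [8], axiomatized undamped versions. Wąs and Skibski [9] characterized the damped version by six axioms, five of which are invariances under graph operations. These systems compare graphs of different sizes. We keep the set of pages fixed and impose a single property of the optimization problem.

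Along the way, we obtain a result on Markov decision processes which requires no symmetry. By Howard's policy improvement theorem [10], a stationary strategy of an irreducible process is optimal as soon as it cannot be improved in a single state. Theorem 2 is a converse: every nondegenerate vector valued map with this property comes from a Markov decision process. Theorem 3 gives the analogous converse for convexity.

The closest earlier results in this direction relate Markov decision processes to linear programs over combinatorial products of simplices, see Morris [11] and Klaus [12]. There, the linear program is given. Our task is to construct it from a map whose values may lie in a space of dimension only three. For this, we borrow two ideas from the geometry of nets. Degen [13], and Bobenko, Pottmann and Rörig [14], classified the two-parameter nets all of whose parameter rectangles are planar, by means of concurrent lines. Doliwa and Santini [15] used the fact that seven vertices of a generic cube with planar faces determine the eighth. We obtain an explicit positive linear system for any number of parameters. We must also handle flat cubes, since link strategies need not be in general position.

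Section 2 sets up the problem. In Section 3, we derive the linear system from a condition on pairs of pages. Section 4 contains the two converse theorems, and Section 5 the characterizations of PageRank.

## 2 Ranking rules

### 2.1 Rules of PageRank type

Scores and probability measures are row vectors. We denote by $e$ the column vector of ones, by $u=e^T/n$ the uniform measure on $[n]=\{1,\dots,n\}$, and by $\delta_j$ the Dirac measure at $j$.

Let $\mathcal W_i$ be the simplex of probability measures on $[n]$ which vanish at $i$. Let $\mathcal D_i\subset\mathcal W_i$ consist of those which are uniform on their support. A *weighted web* is a matrix $S\in\mathcal W=\prod_i\mathcal W_i$, with rows $S_i$, and an *unweighted web* is an element of $\mathcal D=\prod_i\mathcal D_i$. Thus, every page has an outlink and no page links to itself.

For $-\frac1{n-1}<\alpha<1$, the stochastic matrix $\alpha S+(1-\alpha)eu$ has positive entries. Its invariant measure $\pi^\alpha(S)$ is the PageRank with damping factor $\alpha$.

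**Definition 1.** A map $\Phi$ from $\mathcal W$ or $\mathcal D$ to $\mathbb R^n$ is *of PageRank type* if there are constants $\lambda\in\mathbb R$, $\beta\neq0$ and $-\frac1{n-1}<\alpha<1$ such that
$$\Phi(S)=\lambda e^T+\beta\,\pi^\alpha(S)S .$$

Since $\alpha\pi^\alpha S=\pi^\alpha-(1-\alpha)u$, such a map is an affine rescaling of PageRank when $\alpha\ne0$. When $\alpha=0$, it is a rescaling of the weighted in-degree $uS$.

### 2.2 General rules

Let $n\geq2$ and let $X=X_1\times\dots\times X_n$ be a product of sets, whose elements are called *strategies*. A *rule* is a map $\Phi:X\to\mathbb R^d$. Every column vector $r\in\mathbb R^d$ defines a *utility* $x\mapsto\Phi(x)r$. Local constraints are described by a *box*, that is, a product of nonempty subsets of the $X_i$.

We write $x[i{:}a]$ for the strategy obtained from $x$ by replacing $x_i$ by $a$. If $a\neq x_i$, the pair $(i,a)$ is a *move* of page $i$ at $x$, and its *displacement* is $\Phi(x[i{:}a])-\Phi(x)$. Moves are *independent* if their displacements are linearly independent.

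A set of moves at $x$ *generates* the smallest box containing $x$ and the strategies to which these moves lead. Moves of two different pages generate a *square*, and moves of three different pages generate a *cube*. When only two coordinates $x_i=a$ and $x_j=b$ vary, we write $\Phi(a,b)$.

**Definition 2.** A rule is *sensitive* if no displacement is zero. It is *nondegenerate* if, in addition, for all $x$ and $i$, the displacements of page $i$ at $x$ span a space of dimension at least three.

**Definition 3.** A rule is *Markovian* if there are probability vectors $P_i(a)\in\mathbb R^n$ with positive entries and vectors $R_i(a)\in\mathbb R^d$, for $i\in[n]$ and $a\in X_i$, such that
$$\Phi(x)=\sum_i\pi_i(x)R_i(x_i),$$
where $\pi(x)$ is the invariant measure of the matrix with rows $P_i(x_i)$.

In other words, $\Phi(x)$ is the mean reward per time unit of the stationary strategy $x$, in a Markov decision process with state space $[n]$ and action sets $X_i$.

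## 3 Rules with convex squares

We call a square *proper* if the images of its four vertices, taken in cyclic order, are the consecutive vertices of a strictly convex planar quadrilateral. A rule *has convex squares* if every square is proper or has a collinear image. Each of the optimization properties studied below will imply this condition.

We begin with two elementary facts. The *rank* of a box is the dimension of the affine hull of its image.

**Proposition 1.** *(i) Lines of a projective space which are pairwise coplanar, but do not all lie in one plane, have a common point.*

*(ii) Let $\Phi$ be sensitive with convex squares, and let $x$ belong to a box $B$. The rank of $B$ is the dimension of the space spanned by the displacements of the moves at $x$ within $B$.*

*Proof.* (i) Two distinct lines of the family meet at a point $\omega$ and span a plane. A line of the family outside this plane meets both, so it meets the plane exactly at $\omega$. A line of the family inside the plane must meet such a line, so it also contains $\omega$.

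(ii) Let $V_x$ be the space in question, and let $y=x[i{:}a]\in B$. The displacements of page $i$ at $y$ within $B$ clearly lie in $V_x$. A move of another page at $y$ is a side of a square containing $x$. The two displacements at $x$ span the affine hull of the image of this square, whether it is proper or collinear. Hence $V_y\subseteq V_x$, and equality holds by symmetry. So $V_x$ does not depend on $x\in B$, and it contains all differences of points of $\Phi(B)$. ∎

**Theorem 1.** *Let $\Phi$ be a nondegenerate rule with convex squares. Fix $o\in X$ and set $p_i(a)=\Phi(o[i{:}a])-\Phi(o)$. There are functions $c_{ij}:X_i\to\mathbb R$, for $i\ne j$, with $c_{ij}(o_i)=0$, such that for every $x\in X$ the system*
$$s_j=1+\sum_{i\neq j}s_i\,c_{ij}(x_i),\qquad j\in[n],\tag{1}$$
*has a unique solution $s(x)$. This solution is positive, and*
$$\Phi(x)=\Phi(o)+\sum_i s_i(x)\,p_i(x_i).\tag{2}$$

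*Proof.* We may assume that $\Phi(o)=0$. Say that $x$ is *represented* if (1) has a unique solution and (2) holds. This is clear when $x$ differs from $o$ in at most one coordinate.

*Step 1: the coefficients.* Let only pages $i$ and $j$ differ from $o$, and fix $a\neq o_i$. For $b\in X_j$, let $\ell_b$ be the line through $\Phi(o_i,b)=p_j(b)$ and $\Phi(a,b)$. These lines are pairwise coplanar. By nondegeneracy, they do not all lie in a plane. So, as in [14, Thm. 2.4], they have a common point $\omega$, possibly at infinity, on the line $\ell_{o_j}=\mathbb Rp_i(a)$.

There exists $b$ such that $p_i(a)$ and $p_j(b)$ are independent. For every such $b$, the square $\{o_i,a\}\times\{o_j,b\}$ is proper. Hence $\omega$ is outside the segment $[0,p_i(a)]$, and so $\omega=-p_i(a)/c$ with $c>-1$, where $c=0$ stands for the point at infinity. We set $c_{ij}(a)=c$.

For such an independent pair, write $\Phi(a,b)=s\,p_i(a)+t\,p_j(b)$. The line $\ell_b$ has direction $p_i(a)+c_{ij}(a)p_j(b)$. Using this fact and the symmetric one, we get
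$$t=1+s\,c_{ij}(a),\qquad s=1+t\,c_{ji}(b).$$
It follows that $s\,(1-c_{ij}(a)c_{ji}(b))=1+c_{ji}(b)>0$. Thus $s\neq0$, likewise $t\ne0$, and this $2\times2$ system is nonsingular. The remaining equations of (1) determine the remaining unknowns. So $(a,b)$ is represented.

*Step 2: a completion principle.* Consider moves $m_1,m_2,m_1',m_2'$ at $x$, where $m_1'=m_2'$ is allowed. Assume that:

- the pairs $(m_1,m_2)$, $(m_1,m_1')$, $(m_2,m_2')$ generate squares $Q,Q_1,Q_2$, whose vertices other than $x$ are all represented;
- the triples $(m_1,m_2,m_1')$ and $(m_1,m_2,m_2')$ are independent.

We claim that $x$ is represented.

For a finite box $B=\prod_iB_i$, let $L_B$ be the affine space of real families $\rho=(\rho_{i,a})$, vanishing unless $a\in B_i$, such that
$$\sum_a\rho_{j,a}=1+\sum_{i\ne j}\sum_a\rho_{i,a}c_{ij}(a),\qquad j\in[n].$$
Set $T\rho=\sum_{i,a}\rho_{i,a}p_i(a)$. A strategy $y$ is represented exactly when $L_{\{y\}}$ is a single point $\rho(y)$ and $T\rho(y)=\Phi(y)$. If $B$ contains a represented strategy, the $n$ equations are independent, so that $\dim L_B=\sum_i(|B_i|-1)$.

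The square $Q$ is proper, so its three represented vertices have noncollinear images. Hence $T$ maps $L_Q$ bijectively onto the plane of $\Phi(Q)$. The same holds for $Q_1$ and $Q_2$. Let $\rho\in L_Q$ be the preimage of $\Phi(x)$.

Let $B$ be generated by $m_1,m_2,m_1'$. The space $L_B$ has dimension three and its image contains two distinct planes, so $T$ is injective on it. Therefore $\rho$ is also the preimage of $\Phi(x)$ in $L_{Q_1}$, and its coordinate indexed by $m_2$ vanishes. By the same argument with $Q_2$, so does the coordinate indexed by $m_1$. Thus $\rho\in L_{\{x\}}$. Finally, $T$ maps $L_{\{x\}}$ into the intersection of the three planes, which is $\{\Phi(x)\}$. So $L_{\{x\}}=\{\rho\}$, which proves the claim.

*Step 3: the remaining pairs.* In the setting of Step 1, let $x=(a,b)$, where $p_i(a)$ and $p_j(b)$ span the same line $\ell$. Then $\Phi(x)\in\ell$. Choose $a'$ with $p_i(a')\notin\ell$, and then $b'$ with $p_j(b')\notin\ell+\mathbb Rp_i(a')$. By Step 1, the strategies $(a',b)$, $(a,b')$ and $(a',b')$ are represented. Take
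$$m_1=(i,a'),\quad m_2=(j,b'),\quad m_1'=(j,o_j),\quad m_2'=(i,o_i).$$
The displacements of $m_1'$ and $m_2'$ each span $\ell$. Modulo $\ell$, those of $m_1$ and $m_2$ are nonzero multiples of $p_i(a')$ and $p_j(b')$. So Step 2 applies.

*Step 4: induction.* Let $k\geq3$, and assume that all strategies differing from $o$ in fewer than $k$ coordinates are represented. Consider the strategies $x$ which differ from $o$ in exactly $k$ coordinates, including three given ones, say $1,2,3$. Let $C(x)$ be the cube generated at $x$ by the moves $(1,o_1)$, $(2,o_2)$, $(3,o_3)$. We treat these strategies by decreasing rank of $C(x)$. Each time, we apply Step 2 to three independent moves of pages $1,2,3$, the third one serving as both $m_1'$ and $m_2'$.

If the rank is three, the moves generating $C(x)$ are independent by Proposition 1, and Step 2 applies.

Suppose that the rank is two, and let $\Pi$ be the plane of $\Phi(C(x))$. Two adjacent faces cannot both have rank one, by Proposition 1 at a common vertex. So there are two opposite faces of rank two, say those on which the first coordinate is constant. Choose $a'$ such that $x'=x[1{:}a']$ has its image outside $\Pi$. The cube $C(x')$ contains $x'$ and one of these two faces, so it has rank three, and $x'$ is represented. Step 2 now applies at $x$ to $(1,a')$, $(2,o_2)$, $(3,o_3)$.

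Suppose that the rank is one, and let $\ell$ be the line of $\Phi(C(x))$. By nondegeneracy, we can choose independent moves $(1,a')$, $(2,b')$, $(3,o_3)$ at $x$. The first two generate a proper square, whose plane meets $\ell$ only at $\Phi(x)$. So each other vertex $y$ of this square has its image outside $\ell$. Moreover, $C(y)$ shares with $C(x)$ the edge on which the first two coordinates are $o_1,o_2$. Hence $C(y)$ has rank at least two, and $y$ is represented. Step 2 applies again.

*Step 5: positivity.* Let $(j,b)$ be a move at $x$, with $j\neq i$. Choose a move $(i,a)$ independent of it, and let $Q$ be the proper square that they generate. Through $T$, the coordinate $\rho_{i,x_i}$ on $L_Q$ becomes an affine function on the plane of $\Phi(Q)$. It vanishes on the side where page $i$ chooses $a$. By strict convexity, its values $s_i(x)$ and $s_i(x[j{:}b])$ at the other two vertices have the same sign or are both zero. Since $s_i(o[i{:}x_i])=1$, we conclude that $s_i(x)>0$. ∎

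When only pages $i$ and $j$ differ from $o$, Theorem 1 gives, for all $a$ and $b$,
$$\Phi(a,b)-\Phi(o_i,b)=s_i(a,b)\,\big(p_i(a)+c_{ij}(a)p_j(b)\big),\qquad s_i(a,b)>0.\tag{3}$$
In particular, the functions $c_{ij}$ are determined by $\Phi$ and $o$.

## 4 Recovering the Markov decision process

### 4.1 From the linear system to transition probabilities

Set $q_i(a)=\delta_i-\sum_{j\ne i}c_{ij}(a)\delta_j$, so that (1) reads $\sum_is_iq_i(x_i)=e^T$. The coefficients $c_{ij}$ may have either sign, and a change of coordinates is needed to obtain probabilities. The next proposition is an ergodic variant of the normal forms studied in [11], [12]. We include a proof.

**Proposition 2.** *Let the sets $X_i$ be finite. Assume that, for every $x$, the system $\sum_is_iq_i(x_i)=e^T$ has a unique solution, and that it is positive. Then there are a column vector $g$ and an $n\times n$ matrix $F$ with $e^Tg=1$, $e^TF=0$, $Fe=0$, and*
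$$q_i(a)g>0,\qquad (q_i(a)F)_j>0\qquad\text{for all } i,\ a\in X_i,\ j\neq i.\tag{4}$$

*Proof.* Consider the polyhedron $\mathcal R=\{\rho\geq0:\sum_{i,a}\rho_{i,a}q_i(a)=e^T\}$. Each strategy $x$ gives a nondegenerate vertex $\rho(x)$, whose edges end at the vertices $\rho(x[i{:}a])$. As the graph of $\mathcal R$ is connected, there is no other vertex and no unbounded edge. So $\mathcal R$ is the convex hull of the $\rho(x)$. Consequently, no nonzero $\rho\geq0$ satisfies $\sum\rho_{i,a}q_i(a)=0$, and no point of $\mathcal R$ vanishes on a whole block $(\rho_{j,a})_{a}$.

The first fact and Gordan's theorem give $g$ with all $q_i(a)g>0$. Then $e^Tg>0$, and we normalize $g$.

Fix $j$. Suppose that a nonzero $\rho\geq0$ vanishing on block $j$ satisfies $\sum\rho_{i,a}q_i(a)=te^T$. If $t>0$, then $\rho/t$ contradicts the second fact. If $t\leq0$, then $\rho-t\rho(x)$ contradicts the first. By Gordan's theorem modulo $\mathbb Re^T$, there is thus a column $f_j$ with $e^Tf_j=0$ and $q_i(a)f_j>0$ for all $i\neq j$ and all $a$.

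Fix $x$. The matrix $(q_i(x_i)f_j)_{i,j}$ has positive off-diagonal entries and the positive left null vector $s(x)$. By the Perron–Frobenius theorem, it has a positive right null vector $w$. The $q_i(x_i)$ form a basis, so $\sum_jw_jf_j=0$. We take for $F$ the matrix with columns $w_jf_j$. ∎

Given (2) and (4), define
$$P_i(a)=\delta_i+\varepsilon\,\frac{q_i(a)F}{q_i(a)g},\qquad R_i(a)=\Phi(o)+\frac{p_i(a)}{q_i(a)g}.\tag{5}$$
For small $\varepsilon>0$, the $P_i(a)$ are positive probability vectors. The numbers $\pi_i=s_i(x)\,q_i(x_i)g$ sum to $e^Tg=1$, and
$$\sum_i\pi_iP_i(x_i)=\pi+\varepsilon e^TF=\pi,\qquad\sum_i\pi_iR_i(x_i)=\Phi(x).$$
So $\Phi$ is Markovian.

### 4.2 A converse of the policy improvement theorem

**Theorem 2.** *Let $\Phi$ be a nondegenerate rule on a product of finite sets. The following are equivalent.*

*(a) For every box and every utility, a strategy that no single move within the box strictly improves is optimal in the box.*

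*(b) For every box and every utility, the optimal strategies form a box.*

*(c) The rule is Markovian.*

*Moreover, it suffices to require (a) or (b) for squares.*

*Proof.* Assume (c), and fix $x$ and $r$. Let $w$ be a bias vector of $x$, that is, a vector such that the functions
$$\Gamma_i(a)=R_i(a)r+P_i(a)w-w_i-\Phi(x)r$$
satisfy $\Gamma_i(x_i)=0$. Summing against $\pi(y)$ gives the classical identity
$$\Phi(y)r-\Phi(x)r=\sum_i\pi_i(y)\Gamma_i(y_i).\tag{6}$$
If no move within $B$ improves $x$, then $\Gamma_i\leq0$ on $B_i$. Hence $x$ is optimal, and the optimal set is $\prod_i\{a\in B_i:\Gamma_i(a)=0\}$. This proves (a) and (b).

For the converses, by Theorem 1 and Section 4.1, we only need to show that a square with a noncollinear image is proper. Let $y_1,y_2,y_3,y_4$ be the images of its vertices in cyclic order.

Under (a), Farkas' lemma shows that $y_3-y_1$ is a nonnegative combination of $y_2-y_1$ and $y_4-y_1$, and similarly at each vertex. So the image is planar, and the two sides at each vertex are independent. Then no three of the points are collinear, so the coefficients are positive, and the square is proper.

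Under (b), a linear form which is maximal at both $y_1$ and $y_3$ is constant on the four points. Hence, modulo $\mathbb R(y_3-y_1)$, the vectors $y_2-y_1$ and $y_4-y_1$, which are not both zero, are nonzero and point in opposite directions. The same holds with the diagonals exchanged. So the open diagonals cross at a single point, and the square is proper. ∎

**Remark 1.** Let $N=\sum_i(|X_i|-1)$. Step 1 of the proof of Theorem 1 recovers all the $p_i$ and $c_{ij}$ from at most $1+nN$ values of $\Phi$. Thus, a nondegenerate rule satisfying (a) and given only as a black box can be optimized by these evaluations followed by a linear program over $\mathcal R$, although there are $\prod_i|X_i|$ strategies.

**Example 1.** The dimension three in Definition 2 cannot be lowered to two. Take $n=d=2$ and $X_1=X_2=[m]$. For generic maps $f_1,f_2:[m]\to\mathbb R^2$, every rule close enough to $f_1(a)+f_2(b)$ has only proper squares, and the displacements of each page span the plane. Such a rule satisfies (a), because two strategies are either neighbors or opposite vertices of a square. These rules fill an open subset of $\mathbb R^{2m^2}$, whereas Markovian rules depend rationally on $6m$ parameters. For $m\geq4$, almost none of them is Markovian.

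### 4.3 Continuous action sets

We now let the $X_i$ be polytopes, and call a box *polytopal* if its factors are polytopes. A map is *linear-fractional* if it is the quotient of an affine map by a positive affine function. We shall use the following theorem of Páles [16, Thm. 2]: if a map $f$ on a convex set satisfies $f(]a,b[)\subseteq\,]f(a),f(b)[$ for all $a,b$, and its image is not contained in a line, then $f$ is linear-fractional.

**Theorem 3.** *Let $\Phi$ be a continuous and sensitive rule on a product of polytopes, each of dimension at least three. The following are equivalent.*

*(a) The image of every polytopal box is convex.*

*(b) On every polytopal box, every local maximum of a utility is global.*

*(c) On every polytopal box, the maximizers of a utility form a face of the box.*

*(d) The rule is Markovian, and each map $a\mapsto(P_i(a),R_i(a))$ can be chosen linear-fractional.*

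*Proof.* Assume (d), and let $\tau_i$ be the denominators. Given $x,y$ and $t\in[0,1]$, let $x^t_i$ be the barycenter of $x_i$ and $y_i$ with weights $(1-t)\pi_i(x)/\tau_i(x_i)$ and $t\pi_i(y)/\tau_i(y_i)$. Since $\tau_i$, $\tau_iP_i$ and $\tau_iR_i$ are affine, we have
$$\pi(x^t)=(1-t)\pi(x)+t\pi(y),\qquad\Phi(x^t)=(1-t)\Phi(x)+t\Phi(y).$$
This continuous path gives (a) and (b). Property (c) follows from (6), as $\tau_i\Gamma_i$ is affine.

Assume now one of (a), (b), (c).

*Step 1: one page.* Let one coordinate run through a segment. We obtain a continuous injective path $\phi:[0,1]\to\mathbb R^d$, and we claim that it stays in $[\phi(0),\phi(1)]$. Under (a), its image is a convex arc, hence a segment. Under (c), every linear form is maximal at an endpoint, which gives the claim.

Under (b), suppose that $\phi(t)$ is outside the segment. Then $\phi(t)r<\min(\phi(0)r,\phi(1)r)$ for a nonempty open set of vectors $r$. For these, the maxima over $[0,t]$ and over $[t,1]$ give two distinct local, hence global, maxima. But almost every linear form has a unique maximizer on a given compact set. This proves the claim.

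A triangle cannot be mapped continuously and injectively into a line. So Páles' theorem shows that $\Phi$ is linear-fractional in each coordinate. An injective linear-fractional map preserves dimension, hence $\Phi$ is nondegenerate.

*Step 2: squares are planar.* Suppose that the four points $y_{kl}=\Phi(a_k,b_l)$, $k,l\in\{0,1\}$, are affinely independent. On the box $[a_0,a_1]\times[b_0,b_1]$, Step 1 gives
$$\Phi(a,b)=(1-\mu)\big((1-\theta)y_{00}+\theta y_{10}\big)+\mu\big((1-\theta')y_{01}+\theta'y_{11}\big).$$
Here $\mu\in[0,1]$, while $\theta$ and $\theta'$ depend only on $a$ and increase strictly and continuously from $0$ to $1$. No point of $]y_{00},y_{11}[$ is attained, since this would require $\theta=0$ and $\theta'=1$. So (a) fails.

Take an affine function with value $1$ at $y_{00}$ and $0$ at $y_{10},y_{01}$. If its value at $y_{11}$ is $1$, its maximizers are two opposite corners, and (c) fails. If this value is $2$, the function is at most $1$ wherever $\theta'\leq1/2$. Then $(a_0,b_0)$ is a local maximum which is not global, and (b) fails.

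*Step 3: squares are convex.* Fix $a_0\neq a_1$, and for $b\in X_j$, let $\ell_b$ be the line containing the segment $\Phi([a_0,a_1],b)$. By Step 2 and Proposition 1(i), these lines have a common projective point $\omega$. We claim that $\omega$ lies on none of these segments.

Suppose that $\omega=\Phi(a,b)$ with $a\in[a_0,a_1]$. Choose $b'$ with $\Phi(a,b')\notin\ell_b$, and let $M$ be the line through $\omega$ and $\Phi(a,b')$. For $b''\in\,]b,b']$, the point $\Phi(a,b'')$ belongs to $M\setminus\{\omega\}$, so $\ell_{b''}=M$. Letting $b''$ tend to $b$, we find that $\Phi(a_0,b)$ and $\Phi(a_1,b)$ both belong to $M\cap\ell_b=\{\omega\}$. This contradicts sensitivity.

Hence, in a square with a noncollinear image, no side meets the line of the opposite side. Such a square is proper.

*Step 4: the coefficients.* Apply Theorem 1 with $o$ in the relative interior of $X$. Setting $h=a-o_i$, write $p_i(a)=A(h)/\eta_i(a)$, where $A$ is linear and injective, and $\eta_i$ is affine and positive with $\eta_i(o_i)=1$. We claim that $\eta_ic_{ij}$ is affine.

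Fix $b\neq o_j$. The left side of (3) is linear-fractional in $a$ and vanishes at $o_i$. So there is a linear map $A'$ such that
$$A'(h)=\sigma(h)\big(A(h)+\eta_i(a)c_{ij}(a)p_j(b)\big),\qquad\sigma(h)>0 .$$
Let $\bar A,\bar A'$ denote these maps modulo $\mathbb Rp_j(b)$. The vectors $\bar A(h)$ and $\bar A'(h)$ are dependent on an open set, hence for all $h$, and $\bar A$ has rank at least two. Comparing the proportionality factors at $h$, $h'$ and $h+h'$, for $\bar A(h),\bar A(h')$ independent, shows that $\sigma$ is constant outside $\ker\bar A$. Therefore $\eta_ic_{ij}$ agrees with a linear form in $h$ outside $\ker\bar A$, which is at most a line. Repeat the argument with $b'$ such that $p_j(b')$ is not parallel to $p_j(b)$. The two linear forms agree on an open set, and the two kernels meet only at $0$, where $c_{ij}$ vanishes. This proves the claim.

So $\eta_iq_i$ and $\eta_ip_i$ are affine. Apply Proposition 2 to the vertex sets of the $X_i$. The inequalities (4) extend to $X_i$ by convexity. Formula (5), with $\varepsilon$ chosen by compactness, then gives (d), with denominators $\eta_i(a)\,q_i(a)g$. ∎

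**Remark 2.** The converse only uses boxes in which at most two pages vary, each along a segment. So, if (d) fails, a nonglobal local maximum already occurs in a problem with at most two scalar variables.

## 5 Characterization of PageRank

We return to rules from $\mathcal W$ or $\mathcal D$ to $\mathbb R^n$. Such a rule is *anonymous* if relabeling the pages permutes the scores accordingly. The following definition retains the conclusion of [5, Prop. 10], without specifying the vector which occurs in it.

**Definition 4.** A rule has the *master page property* if, for every utility and every box $B$ (polytopal in the case of $\mathcal W$), there is a column vector $v\in\mathbb R^n$ such that the set of optimal webs in $B$ is
$$\prod_i\ \operatorname*{argmax}_{a\in B_i}\ av .$$

**Proposition 3.** *For $n\geq5$, a rule of PageRank type is continuous, anonymous and nondegenerate, and it has the master page property.*

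*Proof.* The first two properties are clear. Let $S,S'$ be webs with PageRank vectors $\pi,\pi'$, and let $\Delta=\pi'S'-\pi S$. Since $\pi'-\pi=\alpha\Delta$, we have $\Delta=\pi'(S'-S)+\alpha\Delta S$. Hence
$$\Phi(S')-\Phi(S)=\beta\sum_i\pi_i'\,(S_i'-S_i)(I-\alpha S)^{-1}.$$
So the displacements of each page are nonzero and span a space of dimension $n-2$. If $S$ is optimal in $B$, take $v=\beta(I-\alpha S)^{-1}r$. Changing one row shows that $S_i$ maximizes $av$ over $B_i$. The same identity then shows that $S'$ is optimal exactly when each of its rows does so. ∎

For the converse, we take as base point $o$ the complete web $O$, with entries $1/(n-1)$ off the diagonal. It is fixed by all relabelings. Since $p_i$ and $c_{ij}$ are determined by $\Phi$ and $o$, they are compatible with relabelings when $\Phi$ is anonymous.

**Proposition 4.** *Let $n\geq5$, and let $\Phi$ be an anonymous nondegenerate rule with convex squares on $\mathcal W$ or $\mathcal D$. If the $p_i$ are restrictions of affine maps, then $p_i(a)=\kappa(a-o_i)$ for a constant $\kappa\neq0$. If the $c_{ij}$ are also restrictions of affine maps, then $\Phi$ is of PageRank type.*

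*Proof.* For distinct $i,j,l$, the vector $p_i(\delta_j)-p_i(\delta_l)$ changes sign when $j$ and $l$ are exchanged. So it equals $\kappa(\delta_j-\delta_l)$, where $\kappa$ is nonzero by sensitivity and independent of $i,j,l$ by anonymity. As $p_i(o_i)=0$, the first assertion follows.

Similarly, $c_{ij}(\delta_l)$ is the same for all $l\notin\{i,j\}$, and $c_{ij}(o_i)=0$. So $c_{ij}(a)=\gamma\,(a_j-\frac1{n-1})$ for a single constant $\gamma$. Theorem 1 becomes
$$s=e^T+\gamma\,s(S-O),\qquad\Phi(S)=\Phi(O)+\kappa\,s(S-O).$$
Since $(S-O)e=0$, the vector $\pi=s/n$ is a positive probability vector. From $(\pi O)_j=(1-\pi_j)/(n-1)$, we get
$$\pi(S-O)=\pi S-u+\frac{\pi-u}{n-1},\qquad\text{whence}\qquad\Big(1-\frac\gamma{n-1}\Big)(\pi-u)=\gamma\,(\pi S-u).$$

Let $S^*$ be the web in which page $1$ links only to page $2$, and all other pages link only to page $1$. Then $\pi S^*\neq u$, which excludes $\gamma=n-1$. So there is a constant $\alpha$ such that, for every web,
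$$\pi=\alpha\,\pi S+(1-\alpha)u .$$
At $S^*$, this gives $\pi_j=(1-\alpha)/n$ for $j\geq3$. These $n-2$ numbers are positive and their sum is less than one, so $-1<\alpha<1$. It also gives $(1+\alpha)\pi_1=(1+(n-1)\alpha)/n$, so $\alpha>-\frac1{n-1}$. Hence $\pi=\pi^\alpha(S)$ for every $S$, and
$$\Phi(S)=\Phi(O)+\kappa n\Big(1+\frac\alpha{n-1}\Big)(\pi S-u).$$
Finally, $\Phi(O)$ is a multiple of $e^T$ by anonymity. ∎

**Theorem 4 (Weighted webs).** *Let $n\geq5$, and let $\Phi:\mathcal W\to\mathbb R^n$ be continuous, sensitive and anonymous. The following are equivalent.*

*(a) The score vectors attainable in any polytopal box form a convex set.*

*(b) On every polytopal box, every local maximum of a utility is global.*

*(c) The rule has the master page property.*

*(d) The rule is of PageRank type.*

*Proof.* Theorem 3 applies, since $\dim\mathcal W_i=n-2\geq3$. By Proposition 3, (d) implies (c). Under (c), the optimal sets are faces, so Theorem 3 gives (a) and (b).

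Assume (a) or (b). The proof of Theorem 3 shows that $\Phi$ is nondegenerate with convex squares, that $p_i(a)=A(a-o_i)/\eta_i(a)$, and that $\eta_ic_{ij}$ is affine. The injective map $A$ is the differential of $p_i$ at $o_i$, so $\eta_i$ is determined by $p_i$. Hence $\eta_i$ is invariant under the permutations fixing $i$. Being affine on the simplex $\mathcal W_i$, it is constant. Proposition 4 gives (d). ∎

On unweighted webs, continuity is of no help, and we assume nondegeneracy instead.

**Theorem 5 (Unweighted webs).** *Let $n\geq5$. An anonymous nondegenerate rule $\Phi:\mathcal D\to\mathbb R^n$ has the master page property if and only if it is of PageRank type.*

*Proof.* By Proposition 3, only the direct implication remains. The optimal sets are boxes, so $\Phi$ has convex squares, by the proof of Theorem 2.

Write $u_J$ for the uniform measure on $J$. Let $J,J'$ be disjoint nonempty subsets of $[n]\setminus\{i\}$, so that $u_{J\cup J'}=\theta u_J+(1-\theta)u_{J'}$ with $\theta=|J|/|J\cup J'|$. Let page $i$ choose among these three measures, the other pages being fixed arbitrarily. By the master page property, one of $u_J,u_{J'}$ is optimal for every utility. Using sensitivity, we deduce that
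$$\Phi(u_{J\cup J'})\in\ ]\Phi(u_J),\Phi(u_{J'})[\,.\tag{7}$$

By induction, $p_i(u_J)$ is a convex combination of the $p_i(\delta_l)$, $l\in J$. Averaging this relation over the permutations of $J$ shows that $p_i(u_J)$ is their arithmetic mean. So $p_i$ is affine, and $p_i(a)=\kappa(a-o_i)$ by Proposition 4.

Now let page $j$ choose $b=\delta_i$. The $i$th entry of $p_j(b)$ is nonzero, whereas that of every $p_i(a)$ is zero. Hence (3) and (7) give $\xi,\xi'>0$ such that the relation
$$f(u_{J\cup J'})=\xi f(u_J)+\xi'f(u_{J'})$$
holds both for $f=p_i$ and for $f=c_{ij}$. If $u_{J\cup J'}\neq o_i$, the vectors $p_i(u_J)$ and $p_i(u_{J'})$ are independent, so $(\xi,\xi')=(\theta,1-\theta)$. If $u_{J\cup J'}=o_i$, both left sides vanish, and $(\xi,\xi')$ is proportional to $(\theta,1-\theta)$. In either case,
$$c_{ij}(u_{J\cup J'})=\theta\,c_{ij}(u_J)+(1-\theta)\,c_{ij}(u_{J'}).$$
By induction, $c_{ij}$ is affine, and Proposition 4 applies. ∎

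**Example 2.** Neither anonymity nor sensitivity can be omitted from Theorem 4. PageRank with a positive nonuniform teleportation vector satisfies (a), (b) and (c), but it is not anonymous. The rule $\Phi_i(S)=\sum_jS_{ij}^2$ is anonymous and maps polytopal boxes onto products of intervals, but it is not sensitive.

Some lower bound on $n$ is also needed. For $n=3$, replace each weight $S_{ij}$ by $S_{ij}^2/\sum_lS_{il}^2$ before computing PageRank. This is a monotone reparametrization of the segments $\mathcal W_i$, so (a), (b) and (c) still hold. The resulting rule is not linear-fractional in a row, because its derivative vanishes at the endpoints, and so it is not of PageRank type.

## Conclusion

We have shown that the structural results of PageRank optimization admit converses. Under the stated nondegeneracy conditions, convexity, the absence of nonglobal local maxima and the validity of page by page improvement each force a rule to come from a Markov decision process. For anonymous rules, the first two properties and the master page property each single out PageRank.

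Some cases remain open. Our arguments do not cover $n=4$. Self-links and dangling pages are allowed in the general setting of Theorems 2 and 3, but we have not classified the anonymous rules in their presence. Finally, Theorem 5 allows an arbitrary list of admissible link sets at each page. We do not know whether constraints given by obligatory, facultative and forbidden links alone suffice to characterize PageRank.
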